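\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}[3]{[#1 \to_{#2} #3]}
\newcommand{\Lpos}{L_\infty^+}
\newcommand{\Lposrel}{L_{\infty,r}^+}
\newcommand{\Lrel}{L_{\infty,r}}

\begin{document}

\title{Load Balancing in Prefix TCAMs:\\ One Table is Optimal for All Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A switch can divide traffic among $k$ servers by matching $W$-bit addresses against prefix rules in its ternary content addressable memory (TCAM). With only $n$ rules, the desired partition of the addresses may have to be approximated. Earlier work finds a closest partition for a few particular distances, using several different algorithms. We show that a single table simultaneously minimizes every symmetric convex function of the deviation vector, including all $L_p$ norms and the maximum overload. A greedy algorithm builds this table in $O(T)$ time, where $T=\min(Wk,\,k+n\lg k)$, and each truncation of the table is optimal for its own size. For $L_\infty$ and the maximum overload, this improves the known time bounds by a factor of at least $W$. We minimize the maximum relative overload in $O(T\lg(kW))$ time. For the two-sided relative error, which had been left open, we prove that the problem is NP-hard when $W$ and $k$ are part of the input. Finally, we prove the conjecture that for integer partitions the truncated Niagara heuristic is a $2$-approximation in $L_\infty$.
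\end{abstract}

\section{Introduction}
\label{sec_intro}

Networks often spread traffic over servers or paths of unequal capacities. One way to do so inside a switch is to store prefix rules in a TCAM, so that each of $k$ targets receives a prescribed share of the $2^W$ addresses~\cite{Wang,Niagara,Accurate}. The algorithms Niagara~\cite{Niagara} and Bit Matcher~\cite{BitMatcher} both find a smallest table that implements a given partition exactly, as proved in~\cite{BitMatcher}.

TCAM space is scarce, so the exact table may not fit. One then looks for $n$ rules whose partition $Y$ is as close as possible to the desired partition $P$. Sadeh, Rottenstreich and Kaplan~\cite{SRK} solved this problem for three distances: the maximum deviation $L_\infty$, the maximum overload $\Lpos$, and the maximum relative overload $\Lposrel$. They perform a binary search on the error. Each of its $O(W)$ iterations solves a special case of a \emph{lifting problem}, which asks for the cheapest partition in a box. With
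\[
T=\min(Wk,\;k+n\lg k),
\]
their running times are those in Table~\ref{table_results}. They left open the two-sided relative error $\Lrel$ and the general lifting problem. They also showed that stopping Niagara after $n$ rules can be almost twice worse than optimal in $L_\infty$, and conjectured that this is its worst case. The same authors later proved that truncated Niagara is optimal in $L_1$~\cite{L1}.

These results leave a network designer with two choices: which distance to optimize, and whether optimality in $L_\infty$ is worth a slower algorithm. We show that for symmetric convex distances neither choice has to be made.

\begin{table}[t]
\centering
\caption{Finding a closest partition with $n$ prefix rules}
\label{table_results}
\begin{tabular}{|l|l|l|}
\hline
Distance & Earlier work & This paper\\
\hline
$L_\infty$ & $O(WT)$ \cite{SRK} & $O(T)$\\
$\Lpos$ & $O(W(k\lg W+T))$ \cite{SRK} & $O(T)$\\
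$L_1$ & $O(k+n\lg k)$ \cite{L1} & $O(T)$\\
Any symmetric convex & --- & $O(T)$\\
\hline
$\Lposrel$ & $O(W(k\lg W+T))$ \cite{SRK} & $O(T\lg(kW))$\\
$\Lrel$ & open \cite{SRK} & NP-hard\\
\hline
\end{tabular}
\end{table}

{\bf Our Contributions.}
(1) We give an $O(T)$-time algorithm, called \emph{Midpoint}, whose output minimizes $f(Y-P)$ for all symmetric convex functions $f$ at once (Theorem~\ref{thm_main}). In particular, one table achieves the optimum in the first four rows of Table~\ref{table_results}. The desired partition may have non-integer parts. The optimal tables for different budgets are nested, so a change of budget only adds or removes rules at the top. To our knowledge, neither the existence of such a table nor a polynomial algorithm for $L_p$ with $1<p<\infty$ was known for general $k$.

Midpoint is Niagara with a different tie-breaking rule. Both repeatedly move a block of addresses from the most overloaded target to the most underloaded one. When several block sizes reduce the $L_1$ error equally, Niagara takes the largest. Midpoint takes one that brings the two deviations closest to each other.

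(2) Using Midpoint as a feasibility test, we minimize $\Lposrel$ in $O(T\lg(kW))$ time (Theorem~\ref{thm_onesided}).

(3) We prove that minimizing $\Lrel$ and the general lifting problem are both NP-hard when $W$ and $k$ are part of the input (Theorem~\ref{thm_hard}).

(4) We prove the conjecture of~\cite{SRK} on truncated Niagara, for integer partitions (Theorem~\ref{thm_niagara}).

Section~\ref{sec_model} sets up the model, and Section~\ref{sec_exchange} develops the exchange argument behind our algorithmic results. Section~\ref{sec_main} presents Midpoint. Sections~\ref{sec_onesided} and~\ref{sec_hard} treat the two relative distances, and Section~\ref{sec_niagara} analyzes Niagara. Related work and open questions appear in Sections~\ref{sec_related} and~\ref{sec_conclusions}.

\section{Traffic Splitting Problem}
\label{sec_model}

We use the model of~\cite{BitMatcher,SRK}, with $2\le k\le 2^W$ and all addresses counted equally. A \emph{size} is a number in $\{1,2,4,\ldots\}$. A \emph{block} is the set of $W$-bit addresses that begin with a given prefix. A \emph{rule} maps a block to one of the $k$ targets. A TCAM is a list of rules whose last block is the whole address space, and each address follows the first rule that contains it.

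A \emph{partition} is a vector of $k$ non-negative integers with sum $2^W$. A TCAM \emph{induces} the partition that counts the addresses of each target. We write $\lambda(Y)$ for the fewest rules that induce $Y$, and $\Lambda_n=\{Y:\lambda(Y)\le n\}$. A \emph{desired partition} $P$ is a non-negative real vector with sum $2^W$.

\begin{problem}[Bounded-Length Approximation~\cite{SRK}]
\label{problem_main}
The input is a desired partition $P$, a budget $n\ge1$ and a distance $D$. The goal is to minimize $D(Y,P)$ over $Y\in\Lambda_n$.
\end{problem}

\begin{definition}[Distances]
A distance is \textbf{symmetric convex} if it equals $f(Y-P)$ for a convex function $f$ that is invariant under permuting the coordinates. When all $p_i>0$, the \textbf{relative} distances are
\[
\Lposrel=\max_i\frac{y_i-p_i}{p_i},\qquad
\Lrel=\max_i\frac{|y_i-p_i|}{p_i}.
\]
\end{definition}

The symmetric convex distances include $L_p$ for $1\le p\le\infty$, the maximum overload $\Lpos=\max_i(y_i-p_i)$, and the maximum underload. They also include the sum of the $r$ largest overloads, and $\sum_i g(y_i-p_i)$ for every convex penalty $g$. The following standard order handles them together~\cite{MOA}.

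\begin{definition}[Majorization]
For $X,Z\in\mathbb{R}^k$, we write $X\preceq Z$ if $X$ is a convex combination of permutations of $Z$.
\end{definition}

This relation is transitive, and it implies $f(X)\le f(Z)$ for every symmetric convex $f$. If $X$ and $Z$ have the same sum and agree outside two coordinates $i,j$, then
\begin{equation}
\label{eq_pair}
|x_i-x_j|\le|z_i-z_j|\quad\Longrightarrow\quad X\preceq Z.
\end{equation}
Indeed, $X$ then lies on the segment between $Z$ and the vector obtained by swapping $z_i$ and $z_j$. The \emph{spread} of $X$ is $\max_i x_i-\min_i x_i$, and $\one_i$ denotes the $i$th unit vector.

Following~\cite{BitMatcher}, we describe a TCAM by transactions. We further split each transaction into two halves that can be moved separately.

\begin{definition}[Tokens and Plans]
A \textbf{token} has a sign, a size $s$ and an owner $i$, and it stands for the vector $\pm s\one_i$. The \textbf{transaction} $\tr{i}{s}{j}$ consists of a negative token of size $s$ at the sender $i$ and a positive one at the receiver $j$. A \textbf{plan} is a finite multiset of tokens with equally many positive and negative tokens of each size. Its \textbf{length} is its number of positive tokens. For a multiset of tokens $\tau$, we write $X+\tau$ for $X$ plus all their vectors.
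\end{definition}

A plan of length $r$ can be paired into $r$ transactions, where a sender may equal its receiver. It remains a plan of length $r$ if we change the owners of its tokens.

\begin{lemma}[\cite{BitMatcher}]
\label{lem_plan}
Every $Y\in\Lambda_n$ can be written as $2^W\one_b+\sigma$, where $b$ is a target and $\sigma$ is a plan of length at most $n-1$ with sizes at most $2^W$.
\end{lemma}

\begin{proof}
Discard each rule whose block is contained in that of an earlier rule. Insert the remaining rules from last to first. The first insertion gives all addresses to some $b$. Every later block is contained in or disjoint from each block inserted before it, so all its addresses currently have the same target. Its insertion is therefore one transaction.
\end{proof}

\section{Exchanging Tokens}
\label{sec_exchange}

In this section we show that any plan can be made to start with a greedy transaction, without making its outcome worse in the order $\preceq$. Every modification of the plan uses the following lemma.

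\begin{lemma}[Exchange]
\label{lem_exchange}
Let $U\in\mathbb{R}^k$, let $i\ne j$, let $s$ be a size, and let $\tau$ be a multiset of tokens of sizes at most $s$. Call a token \textbf{narrowing} if it is negative and owned by $i$, or positive and owned by $j$. Let $\nu$ be the total size of the narrowing tokens of $\tau$. If $u_i-u_j\ge s$ or $\nu\ge s$, then by changing owners in $\tau$ we can obtain $\tau'$ such that
\[
U+\tr{i}{s}{j}+\tau'\preceq U+\tau .
\]
\end{lemma}

\begin{proof}
Handing a narrowing token of size $t$ to the other member of $\{i,j\}$ adds $t(\one_i-\one_j)$ to the outcome.

Suppose that $\nu\ge s$, and add up the narrowing tokens in non-increasing order of size. Both $s$ and the current sum are multiples of the next size, so the sum reaches exactly $s$ at some point. Handing over the tokens added by then cancels $\tr{i}{s}{j}$, and the two outcomes are equal.

Otherwise $\nu<s$ and $g=u_i-u_j\ge s$. Hand over all narrowing tokens. Let $\omega$ be the total size of the other tokens of $\tau$ owned by $i$ or $j$. Coordinate $i$ minus coordinate $j$ equals
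\[
g+\omega-\nu=(g-s+\omega)+(s-\nu)
\]
in $U+\tau$, and it equals
\[
g-2s+\omega+\nu=(g-s+\omega)-(s-\nu)
\]
in the new outcome. Both terms in parentheses are non-negative, so~\eqref{eq_pair} applies.
\end{proof}

The first application removes tokens that are too large.

\begin{lemma}
\label{lem_halve}
Let $s$ be a size and let $X$ have spread at most $3s$. For every plan $\sigma$ there is a plan $\sigma'$, no longer than $\sigma$ and with sizes at most $s$, such that $X+\sigma'\preceq X+\sigma$. The two plans have equally many tokens of each size below $s$.
\end{lemma}

\begin{proof}
Suppose that the largest size in the plan is $S\ge2s$. If some target owns tokens of size $S$ of both signs, delete one of each sign. Otherwise, let $U$ be $X$ plus all tokens of size $S$, and let $\tau$ consist of the smaller tokens. Let $i$ own a negative token of size $S$, and let $j$ own a positive one. Then
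\[
u_j-u_i\ge x_j-x_i+2S\ge 2S-3s\ge S/2 .
\]
By Lemma~\ref{lem_exchange} we may add $\tr{j}{S/2}{i}$ after changing owners in $\tau$. We then replace $\tr{i}{S}{j}$ and $\tr{j}{S/2}{i}$ by their sum $\tr{i}{S/2}{j}$, which restores the length. In both cases the total size of the tokens drops, so repeating this step terminates.
\end{proof}

The second application moves a largest transaction to the extreme coordinates.

\begin{lemma}
\label{lem_extreme}
Let $x_i$ be a largest and $x_j$ a smallest coordinate of $X$. Let $\sigma$ be a nonempty plan whose largest size $S$ is at most $x_i-x_j$. By changing owners, we can turn $\sigma$ into the transaction $\tr{i}{S}{j}$ together with a plan $\tau$, such that $X+\tr{i}{S}{j}+\tau\preceq X+\sigma$.
\end{lemma}

\begin{proof}
Set aside a negative token of size $S$, with owner $a$. If $a\ne i$, then $U=X-S\one_a$ has $u_i-u_a\ge S$. Apply Lemma~\ref{lem_exchange} to $U$ and all the other tokens. It replaces $U$ by $U+\tr{i}{S}{a}=X-S\one_i$, so the token set aside now belongs to $i$.

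Next, set aside a positive token of size $S$, with current owner $b$. If $b\ne j$, let $U=X-S\one_i+S\one_b$. Then $u_b-u_j$ equals $x_i-x_j$ if $b=i$, and $x_b-x_j+S$ otherwise. Both are at least $S$. Lemma~\ref{lem_exchange}, applied with the remaining tokens, replaces $U$ by $U+\tr{b}{S}{j}=X+\tr{i}{S}{j}$.
\end{proof}

For $d>1$, let $s(d)$ be the smallest size $s$ with $3s\ge d$. It satisfies
\begin{equation}
\label{eq_size}
s(d)<d\le3s(d),
\end{equation}
and it is a size nearest to $d/2$. The third application enlarges the leading transaction to this size.

\begin{lemma}[Greedy Step]
\label{lem_step}
Let $x_i$ be a largest and $x_j$ a smallest coordinate of $X$, with $d=x_i-x_j>1$. Let $s=s(d)$ and $r\ge1$. For every plan $\sigma$ of length at most $r$ there is a plan $\tau$ of length at most $r-1$ such that
\[
X+\tr{i}{s}{j}+\tau\preceq X+\sigma .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq_size} and Lemma~\ref{lem_halve}, we may assume that all sizes in $\sigma$ are at most $s$. If $\sigma$ is empty, take $\tau$ empty and use~\eqref{eq_pair} with $|d-2s|\le d$.

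Otherwise, Lemma~\ref{lem_extreme} gives a transaction $\tr{i}{S}{j}$ with $S\le s$, and a plan $\tau$ of length at most $r-1$ with sizes at most $S$. If $S<s$, then $d>3S$ by the minimality of $s$. Hence $U=X+\tr{i}{S}{j}$ has $u_i-u_j=d-2S>S$. By Lemma~\ref{lem_exchange} we may add a second copy of $\tr{i}{S}{j}$ after changing owners in $\tau$. The two copies add up to the single transaction $\tr{i}{2S}{j}$. We keep doubling until the size is $s$.
\end{proof}

Two more lemmas deal with the first rule and with termination.

\begin{lemma}
\label{lem_root}
Let $c_a$ be a largest coordinate of $C\in\mathbb{R}^k$, let $b$ be a target, and let $\sigma$ be a plan with sizes at most $2^W$. Then some plan $\sigma'$ of the same length satisfies
\[
2^W\one_a-C+\sigma'\preceq 2^W\one_b-C+\sigma .
\]
\end{lemma}

\begin{proof}
If $b\ne a$, then $U=2^W\one_b-C$ has $u_b-u_a\ge2^W$. Apply Lemma~\ref{lem_exchange} with the transaction $\tr{b}{2^W}{a}$.
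\end{proof}

\begin{lemma}
\label{lem_stop}
If $X$ has spread at most $1$, then $X\preceq X+\sigma$ for every plan $\sigma$.
\end{lemma}

\begin{proof}
Write $X+\sigma=X+Z$, where $Z$ is an integer vector with sum $0$. If $Z\ne0$, choose $z_i\ge1$ and $z_j\le-1$. Coordinate $i$ of $X+Z$ exceeds coordinate $j$ by at least $1$. Thus $X+Z+\tr{i}{1}{j}\preceq X+Z$ by~\eqref{eq_pair}, and the claim follows by induction on $\|Z\|_1$.
\end{proof}

\section{Solving All Symmetric Convex Distances}
\label{sec_main}

Algorithm~\ref{alg_midpoint} repeats the step of Lemma~\ref{lem_step}. We state it for an arbitrary non-negative vector $C$, as required in Section~\ref{sec_onesided}. For symmetric convex distances we take $C=P$. Ties between coordinates are broken arbitrarily.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A vector $C\in\mathbb{R}^k_{\ge0}$ and a budget $n\ge1$.}
\KwOut{At most $n$ rules, and their partition $Y$.}
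Let $c_a$ be a largest coordinate of $C$.\;
Map all addresses to $a$ by one rule, and set $Y=2^W\one_a$.\;
\While{there are fewer than $n$ rules}{
  Let $x_i$ be a largest and $x_j$ a smallest coordinate of $X=Y-C$, and let $d=x_i-x_j$.\;
  \lIf{$d\le1$ or $x_i\le0$}{stop}
  Let $s$ be the smallest size with $3s\ge d$.\;
  Choose a block of $s$ addresses that are mapped to $i$, and add a top rule that maps it to $j$.\;
  Set $Y\leftarrow Y+\tr{i}{s}{j}$.\;
}
\caption{Midpoint}
\label{alg_midpoint}
\end{algorithm}

\begin{example}
Consider $P=[4,1,1,1,1]$, an example from~\cite{SRK}. Midpoint starts at $[8,0,0,0,0]$, where $d=5$ and $s=2$. It continues through $[6,2,0,0,0]$, $[5,2,1,0,0]$ and $[4,2,1,1,0]$, and reaches $P$ with five rules. In the first step the sizes $1$, $2$ and $4$ all give $L_1$ error $6$. Niagara takes size $4$ and has $L_\infty$ error $3$, whereas Midpoint has $L_\infty$ error $2$.
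\end{example}

In the time bounds we charge $O(1)$ for arithmetic and comparisons on the input numbers and on $O(W)$-bit words. This includes floors and finding the leading bit.

\begin{lemma}
\label{lem_time}
Algorithm~\ref{alg_midpoint} is well defined and can be implemented in $O(T)$ time.
\end{lemma}

\begin{proof}
Since $s<d$, the new values $x_i-s$ and $x_j+s$ lie between $x_j$ and $x_i$. So the maximum of $X$ never increases, its minimum never decreases, and the sizes used are non-increasing. In the first step only $a$ can have a positive deviation, so $s<d=2^W-c_a+c_j\le2^W$. Hence at most $W$ different sizes are used.

We keep the addresses of each target as a stack of half-open intervals. As the sizes are non-increasing, all endpoints are multiples of the current size $s$. The sender has $y_i>c_i\ge0$, so its stack is nonempty. The first $s$ addresses of its top interval form a block, which we move to the stack of $j$ in $O(1)$ time.

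It remains to find $i$ and $j$ in every step. A min-heap and a max-heap do so in $O(k+n\lg k)$ total time.

For the bound $O(Wk)$, first sort $X$, in time $O(k\lg k)=O(Wk)$. A \emph{phase} consists of all steps with the same size $s$. Within a phase, the new values of the senders are created in non-increasing order, and those of the receivers in non-decreasing order. We keep these two kinds of values and the untouched values in three sorted double-ended queues. A step then takes $O(1)$ time. At the end of the phase we merge the queues in $O(k)$ time.

After a target sends, its value stays within $s$ of the maximum for the rest of the phase. Since $d>s$, it does not receive in the rest of the phase. Its value also stays in an interval of length $3s$, by~\eqref{eq_size} at the start of the phase. So each target sends at most three times, and each of the at most $W$ phases takes $O(k)$ time.
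\end{proof}

\begin{lemma}
\label{lem_invariant}
Let $Y$ be the output of Algorithm~\ref{alg_midpoint} on $(C,n)$. Let $Y'=2^W\one_b+\sigma$, where $\sigma$ is a plan of length at most $n-1$ with sizes at most $2^W$. Then $Y\le C$ coordinate-wise, or $Y-C\preceq Y'-C$.
\end{lemma}

\begin{proof}
Let $X_r$ be the deviation vector when the algorithm has $r$ rules. For each such $r$ there is a plan $\sigma_r$ of length at most $n-r$ with
\[
X_r+\sigma_r\preceq Y'-C .
\]
For $r=1$ this is Lemma~\ref{lem_root}, and Lemma~\ref{lem_step} is the induction step. If the algorithm reaches $r=n$, then $\sigma_n$ is empty. If it stops because $d\le1$, then $X_r\preceq X_r+\sigma_r$ by Lemma~\ref{lem_stop}. If it stops because $x_i\le0$, then $Y\le C$.
\end{proof}

\begin{theorem}[Simultaneous Optimality]
\label{thm_main}
Let $P$ be a desired partition, possibly non-integer, and let $n\ge1$. On input $(P,n)$, Algorithm~\ref{alg_midpoint} takes $O(\min(Wk,\,k+n\lg k))$ time and returns at most $n$ prefix rules whose partition $Y$ satisfies
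\[
Y-P\preceq Y'-P\qquad\text{for all }Y'\in\Lambda_n .
\]
Hence $Y$ solves Problem~\ref{problem_main} for every symmetric convex distance. Moreover, for each $1\le r\le n$, the $r$ rules created first (all rules, if there are fewer) have the same property with respect to $\Lambda_r$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem_plan}, \ref{lem_time} and~\ref{lem_invariant}. In the case $Y\le P$, equality of the sums gives $Y-P=0$, which is the average of all permutations of $Y'-P$. For the last claim, note that the first $r$ rules are a valid output for the budget $r$.
\end{proof}

We also recover the converse of Lemma~\ref{lem_plan}. It is due to~\cite{BitMatcher}, and we need it in Section~\ref{sec_hard}.

\begin{corollary}
\label{cor_converse}
If a partition $Y'$ equals $2^W\one_b+\sigma$ for a plan $\sigma$ of length $r$ with sizes at most $2^W$, then $\lambda(Y')\le r+1$.
\end{corollary}

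\begin{proof}
Apply Lemma~\ref{lem_invariant} with $C=Y'$ and $n=r+1$. Both of its alternatives give $Y=Y'$.
\end{proof}

\section{One-sided Relative Approximations}
\label{sec_onesided}

The distance $\Lposrel$ is not a symmetric function of $Y-P$. However, $\Lposrel(Y,P)\le e$ means that $Y\le(1+e)P$, and Midpoint can test whether such a $Y\in\Lambda_n$ exists. As in~\cite{SRK} we search over $e$, but we show that $O(\lg(kW))$ tests suffice.

\begin{theorem}
\label{thm_onesided}
For a desired partition with positive parts, possibly non-integer, Problem~\ref{problem_main} for $\Lposrel$ can be solved in $O(T\lg(kW))$ time.
\end{theorem}

\begin{proof}
Let $e^*\ge0$ be the optimal error. Giving all addresses to a largest part shows that $e^*\le k-1$. By Lemmas~\ref{lem_plan} and~\ref{lem_invariant}, the output of Algorithm~\ref{alg_midpoint} on $C=(1+e)P$ satisfies $Y\le C$ if and only if $e\ge e^*$. So we can compare any $e\ge0$ with $e^*$ in $O(T)$ time.

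Let $\epsilon_0=0$, and let $\epsilon_h=k2^{h+1-W}$ for $1\le h\le W$. Note that $\epsilon_W>e^*$. A binary search over these values either finds that $e^*=0$, in which case we are done, or finds $h<W$ with $\epsilon_h<e^*\le\epsilon_{h+1}$.

We claim that the run on $(1+e^*)P$ uses only sizes of at least $2^h$. This is trivial for $h=0$. For $h\ge1$, the average coordinate of $X$ is $-e^*2^W/k<-2^{h+1}$ throughout the run. A step is made only when $x_i>0$, so $3s\ge d>2^{h+1}$, which forces $s\ge2^h$.

The output of this run is optimal, and its coordinates are multiples of $2^h$. Therefore $e^*=q2^h/p_i-1$ for some target $i$ and integer $q$. The number of values of this form in $(\epsilon_h,\epsilon_{h+1}]$ is at most
\[
\sum_{i=1}^k\Big(\frac{\epsilon_{h+1}\,p_i}{2^h}+1\Big)=5k .
\]
We list and sort them in $O(k\lg k)=O(T\lg k)$ time. Another $O(\lg k)$ tests find $e^*$ among them, and the test at $e^*$ returns an optimal table.
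\end{proof}

\section{Two-sided Relative Approximations}
\label{sec_hard}

In this section we show that minimizing $\Lrel$ is NP-hard. We reduce from Partition~\cite{GJ}: given positive integers $\alpha_1,\ldots,\alpha_N$ with sum $2A$, decide whether some of them sum to $A$. We may assume that $N\ge2$ and, after doubling, that every $\alpha_i$ is even.

Each $\alpha_i$ becomes a target whose allowed interval can be entered from below or from above. Entering from below uses $\alpha_i$ units of one supply of transactions, and entering from above uses $\alpha_i$ units of another. Each supply holds $A$ units. The next lemma provides a supply that can be divided in any way.

\begin{lemma}
\label{lem_coins}
Given $A\ge1$ and $N\ge2$, one can compute in time polynomial in $N$ and $\lg A$ a list of sizes $\gamma_1,\ldots,\gamma_m$ with sum $A$, where $m\le N(1+\lg A)$, with the following property. For all non-negative integers $v_1,\ldots,v_N$ with sum $A$, the list can be split into $N$ groups with sums $v_1,\ldots,v_N$.
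\end{lemma}

\begin{proof}
If $A\le N$, take $A$ ones. Otherwise take $t$ ones, where $t\in\{N-1,N\}$ has the parity of $A$, followed by the doubled list for $(A-t)/2$. The recursion has at most $1+\lg A$ levels.

To split the list when $A>N$, note that the number of odd $v_i$ is at most $N$ and has the parity of $t$. It is therefore at most $t$. Give a one to each odd $v_i$. Hand out the remaining ones in pairs, to groups that are not yet full. The unmet demands are now even and sum to $A-t$, so we halve them and use induction.
\end{proof}

\subsection{The Construction}

Take $\gamma_1,\ldots,\gamma_m$ from Lemma~\ref{lem_coins}. Let $\beta$ be the number of bits of $A$, and let $n_0=1+N(2\beta+2)+3m$. Let $R$ be the smallest size that is at least $4\max(n_0,A)$, and set
\[
Q=R^{n_0+2},\qquad 2^W=Q^6,\qquad e=Q^{-3}.
\]
For $1\le i\le N$ let $w_i=(Q^2-(Q+1)\alpha_i)/2$. This is a positive integer below $Q^2/2$. The partition $P$ has $k=N+2m+1$ targets:
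\begin{itemize}
\item \emph{Item} $i$, for $1\le i\le N$, has part $p_i=Q^3w_i+Q^2+\alpha_i+w_i$.
\item \emph{Giver} $j$, for $1\le j\le m$, has part $Q^2-\gamma_j$.
\item \emph{Taker} $j$, for $1\le j\le m$, has part $Q\gamma_j$.
\item The \emph{sink} has the rest, which is at least $Q^6-n_0Q^5\ge Q^6/2$.
\end{itemize}

Relative error $e$ allows a giver or a taker a deviation smaller than $1$. For an item, $\lfloor ep_i\rfloor=w_i$. The sink may deviate by $Q^3/2>\sum_iw_i$, so its constraint follows from the others. Hence a partition $Y$ has $\Lrel(Y,P)\le e$ if and only if all givers and takers get exactly their parts and every item satisfies
\begin{equation}
\label{eq_item}
Q^2+\alpha_i\;\le\; y_i-Q^3w_i\;\le\;2Q^2-Q\alpha_i .
\end{equation}
We call such a partition \emph{admissible}.

Let $V$ be the partition that gives $Q^3w_i$ to item $i$, nothing to givers and takers, and the rest to the sink. The budget is
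\[
n=\lambda(V)+N+3m .
\]
The number $Q^3w_i=Q^5/2-(Q^4+Q^3)\alpha_i/2$ is a signed sum of at most $2\beta+1$ sizes. Each of them is one transaction between item $i$ and the sink. So $\lambda(V)\le1+N(2\beta+1)$ by Corollary~\ref{cor_converse}, and $n\le n_0$.

The width $W=6(n_0+2)\lg R$ is polynomial in the length of the Partition instance, and $\lambda(V)$ can be computed in $O(Wk)$ time~\cite{BitMatcher}. The construction therefore takes polynomial time.

\subsection{Correctness}

\begin{lemma}
\label{lem_yes}
If $\sum_{i\in I}\alpha_i=A$ for some set $I$, then $\Lambda_n$ contains an admissible partition.
\end{lemma}

\begin{proof}
Start from a plan of length at most $\lambda(V)-1$ for $V$, given by Lemma~\ref{lem_plan}. Let the sink send $Q^2$ to every giver and to every item in $I$, and $2Q^2$ to every other item. These are $N+m$ transactions.

Let giver $j$ send $\gamma_j$ to an item in $I$. By Lemma~\ref{lem_coins} we can arrange that each $i\in I$ receives $\alpha_i$ in total. Likewise, let taker $j$ receive $Q\gamma_j$ from an item outside $I$, so that each $i\notin I$ sends $Q\alpha_i$ in total. These are $2m$ more transactions.

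Givers and takers now have their exact parts. Every item is at an endpoint of~\eqref{eq_item}, and the sink remains positive. By Corollary~\ref{cor_converse} this admissible partition is in $\Lambda_n$.
\end{proof}

\begin{lemma}
\label{lem_no}
If $\Lambda_n$ contains an admissible partition $Y$, then some of the $\alpha_i$ sum to $A$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem_plan}, $Y$ is obtained from some $2^W\one_b$ by at most $n-1<n_0$ transactions.

\emph{Separating the scales.} Fix $\ell\in\{0,1,2\}$. Among the $n_0$ disjoint ranges $[Q^\ell R^{q-1},Q^\ell R^q)$, for $1\le q\le n_0$, one contains the size of no transaction. Let $K_\ell$ be its right endpoint. Then $K_\ell$ is a size, and
\[
RQ^\ell\le K_\ell<Q^{\ell+1}.
\]
Let $Z^\ell$ be the net effect of all transactions of size below $K_\ell$. For every target $v$,
\[
|z^\ell_v|<n_0K_\ell/R\le K_\ell/4,\qquad z^\ell_v\equiv y_v \pmod{K_\ell}.
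\]
So if $y_v\equiv\rho\pmod{K_\ell}$ and $|\rho|\le K_\ell/2$, then $z^\ell_v=\rho$. Using $\gamma_j\le R/4$ and~\eqref{eq_item}, we obtain the following values, where a dot marks a value that is not determined.
\[
\begin{array}{l|ccc}
 & z^0 & z^1 & z^2\\ \hline
\text{giver } j & -\gamma_j & -\gamma_j & Q^2-\gamma_j\\
\text{taker } j & 0 & Q\gamma_j & Q\gamma_j\\
\text{item } i & \cdot & \cdot & y_i-Q^3w_i
\end{array}
\]

\emph{Counting the transactions.} Call a transaction small, medium, large or huge if its size is in $[1,K_0)$, $[K_0,K_1)$, $[K_1,K_2)$ or $[K_2,2^W]$, respectively.
\begin{enumerate}
\item Every giver has $z^0<0$, so it sends a small transaction.
\item Every taker has $z^1-z^0>0$, so it receives a medium transaction.
\item Every giver has $z^2-z^1=Q^2$, and every item has $z^2-z^1>Q^2-K_1/4>Q^2/2$. So each of them receives a large transaction.
\item The huge transactions alone lead to $Y-Z^2$. This vector agrees with $V$ outside the sink and has the same sum, so it equals $V$. By Corollary~\ref{cor_converse} there are at least $\lambda(V)-1$ huge transactions.
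\end{enumerate}
These lower bounds add up to $m+m+(N+m)+\lambda(V)-1=n-1$, so all four are tight. In particular, only givers send small transactions, and only takers receive medium ones. Every large transaction goes to a giver or an item and is the only large one it receives. Its size thus exceeds $Q^2/2$, and so it is a multiple of $Q^2$.

\emph{Recovering the subset.} For each item we can now write
\[
y_i-Q^3w_i=q_iQ^2-\mu_i+\eta_i ,
\]
where the three terms are the net effects of the large, medium and small transactions. Here $q_i$ is an integer and $\mu_i,\eta_i\ge0$. In the small transactions the givers lose $A$ in total and no other target loses, so $\sum_i\eta_i\le A$. In the medium transactions the takers gain $QA$ in total and no other target gains, so $\sum_i\mu_i\le QA$.

By~\eqref{eq_item}, $q_i\le1$ implies $\eta_i\ge\alpha_i$, and $q_i\ge2$ implies $\mu_i\ge Q\alpha_i$. Therefore
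\[
\sum_{i:\,q_i\le1}\alpha_i\le A\qquad\text{and}\qquad\sum_{i:\,q_i\ge2}\alpha_i\le A .
\]
The two sums add up to $2A$, so both equal $A$.
\end{proof}

\begin{theorem}
\label{thm_hard}
When $W$ and $k$ are part of the input, the following problems are NP-hard:
\begin{enumerate}
\item Problem~\ref{problem_main} for $\Lrel$, even if all parts of $P$ are positive integers.
\item The lifting problem of~\cite{SRK}: given an integer interval for each target, minimize $\lambda(Y)$ over the partitions $Y$ whose coordinates lie in these intervals.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem_yes} and~\ref{lem_no}, the Partition instance has a solution if and only if $\Lambda_n$ contains an admissible partition. This holds if and only if the optimal $\Lrel$ error is at most $e$, which proves the first claim. For the second claim, admissibility is described by one interval per target, with $[0,2^W]$ for the sink.
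\end{proof}

\section{The Error of Truncated Niagara}
\label{sec_niagara}

In this section $P$ is an integer partition, and we use Niagara as presented in~\cite{SRK}. It chooses its first rule, and the pair $(i,j)$ in each step, as Algorithm~\ref{alg_midpoint} does on $C=P$. While $X\ne0$, it takes the largest size $s$ that minimizes
\[
|x_i-s|+|x_j+s|=\max(|x_i+x_j|,\,|d-2s|).
\]
The right-hand side shows that Midpoint also takes a minimizer of this expression.

Let $M=\|X\|_\infty=\max(x_i,-x_j)$, and let $t$ be the size with $t\le M<2t$. Niagara's choice is
\begin{equation}
\label{eq_niagara}
s=t\ \text{ if } d<3t,\qquad s=2t\ \text{ if } d\ge3t .
\end{equation}
Indeed, if $\min(x_i,-x_j)\le t$, then $d<3t$, and $t$ is the largest size between $x_i$ and $-x_j$. Otherwise both numbers lie in $(t,2t)$, and the sizes $t$ and $2t$ give the values $d-2t$ and $4t-d$.

In all cases $s<d\le3s$. Also, both new deviations are smaller than $t$ in absolute value, so $\|X\|_\infty$ never increases.

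Fix a size $H$, and call a plan $\sigma$ \emph{good} for $X$ if $\|X+\sigma\|_\infty<H$. The next lemma is a version of~\cite[Lemma~1]{SRK} for plans.

\begin{lemma}
\label{lem_coarse}
If $X$ has sum $0$ and a good plan of length $r$, then it has a good plan of length at most $r$ with sizes at least $H$.
\end{lemma}

\begin{proof}
Let $U$ be $X$ plus the transactions of size at least $H$, and let $r'$ be the number of smaller transactions. Define
\[
q^+=\sum_{v:\,u_v>0}\lfloor u_v/H\rfloor,\qquad q^-=\sum_{v:\,u_v<0}\lfloor -u_v/H\rfloor .
\]
A target with $\lfloor u_v/H\rfloor=q\ge1$ must lose more than $(q-1)H$, so it sends at least $q$ of the smaller transactions. Thus $r'\ge q^+$, and symmetrically $r'\ge q^-$.

Discard the smaller transactions. While $\max(q^+,q^-)>0$, add a transaction of size $H$ from a largest coordinate of $U$ to a smallest one, and update $U$. The former coordinate is positive and the latter is negative. So each of $q^+$ and $q^-$ drops by one if it is positive, and stays zero otherwise. After at most $r'$ steps we have $\|U\|_\infty<H$.
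\end{proof}

The following theorem establishes Conjecture~1 of~\cite{SRK}.

\begin{theorem}
\label{thm_niagara}
Let $P$ be an integer partition and let $H$ be a size. If some $Y\in\Lambda_n$ has $\|Y-P\|_\infty<H$, then so does the partition obtained by stopping Niagara after at most $n$ rules. Consequently, the $L_\infty$ error of truncated Niagara is at most twice the optimum.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem_plan} and~\ref{lem_root}, the deviation vector after the first rule has a good plan of length at most $n-1$. Suppose that the current vector $X$ has $\|X\|_\infty\ge H$ and a good plan of length $r$. We show that after Niagara's step there is a good plan of length at most $r-1$. Then the error falls below $H$ within $n-1$ steps, and it stays there.

We have $s\ge t\ge H$. By Lemmas~\ref{lem_coarse} and~\ref{lem_halve}, we may assume that the sizes in the good plan lie in $[H,s]$. This plan is nonempty, since $\|X\|_\infty\ge H$. By Lemma~\ref{lem_extreme} we may assume that it consists of $\tr{i}{S}{j}$ and a plan $\tau$ with sizes in $[H,S]$, where $H\le S\le s$.

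As in Lemma~\ref{lem_step}, we double $S$ while $S<s$. For this we must check that Lemma~\ref{lem_exchange} applies to $U=X+\tr{i}{S}{j}$ and $\tau$, with the size $S$. If $d\ge3S$, then $u_i-u_j\ge S$, so it applies.

If $d<3S$, then~\eqref{eq_niagara} and $S<s$ force $s=t$, and so $M\ge2S$. Suppose that $M=x_i$; the case $M=-x_j$ is symmetric. Then $u_i\ge S$. Since the plan is good, the net effect of $\tau$ on $i$ is less than $H-S$. This effect and $S$ are multiples of $H$, so the effect is at most $-S$. Hence $\nu\ge S$, and Lemma~\ref{lem_exchange} applies again.

When $S$ reaches $s$, the plan $\tau$ is good for $X+\tr{i}{s}{j}$ and has length at most $r-1$, as required.

For the last claim, let $E$ be the optimal error and let $H$ be the smallest size above $E$. If $E=0$, then $H=1$ and Niagara's integer error is $0$. Otherwise $H\le2E$.
\end{proof}

The examples in~\cite{SRK} show that the factor $2$ cannot be lowered.

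\section{Related Work}
\label{sec_related}

\textbf{Exact Representations:}
Wang et al.~\cite{Wang} balanced load using wildcard rules. Rottenstreich et al.~\cite{Accurate} related the number of rules to signed binary representations. Niagara is due to Kang et al.~\cite{Niagara}, and Midpoint inherits its structure. The description of tables by transactions comes from~\cite{BitMatcher}. Worst-case and average table sizes are analyzed in~\cite{Codes}. Sadeh~\cite{Ranges} studies the fragmentation of optimal tables. Some of his examples perturb a scaled partition in its low bits, as our reduction does.

\textbf{Approximate Representations:}
Rule budgets were already considered in~\cite{Niagara,Accurate}. The results closest to ours are the optimal algorithms of~\cite{SRK} and~\cite{L1}. Theorem~\ref{thm_main} attains their optima for $L_\infty$, $\Lpos$ and $L_1$ with one table, and without lifting problems. A reduction from Partition also appears in~\cite{SRK}, for a variant in which addresses have arbitrary weights. Theorem~\ref{thm_hard} concerns the original model, where all addresses count equally.

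\textbf{Majorization and Divisible Sizes:}
Finding a least majorized solution is a classical way to optimize many objectives together~\cite{MOA,Tamir}. The subset-sum fact in the first case of Lemma~\ref{lem_exchange} is standard in bin packing with divisible sizes~\cite{CGJ}. There the sizes are given in the input. Here the tokens have both signs, and their sizes must be chosen as well.

\section{Conclusions and Future Work}
\label{sec_conclusions}

A single greedy list of prefix rules is optimal for every budget and every symmetric convex distance, and it is asymptotically as fast to compute as truncated Niagara. The same algorithm also serves to minimize the maximum relative overload. Among the four distances defined in~\cite{SRK}, three are thus solvable in $O(T\lg(kW))$ time or less, and the fourth is NP-hard.

Our reduction uses a large width and parts of very different magnitudes. It does not exclude an approximation scheme for $\Lrel$, or an exact algorithm that is polynomial in $k$, $W$ and $\max_ip_i/\min_ip_i$. It would also be interesting to know whether $\Lposrel$ can be minimized in $O(T)$ time. Finally, our arguments rely on prefix rules, and they leave open tables with wildcards in arbitrary positions.

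\end{document}
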